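# Silence set design and zero-delay quantization, for a scalar log-concave process, are convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the remote estimation of a scalar linear process whose noise is log-concave but need not be symmetric. Designing the sensor and the estimator together is a team problem with a non-classical information pattern. We show that it is exactly a convex program, if the design variables are the probabilities of leaving the silence interval at its lower and upper ends. For IID noise, this convexity characterizes log-concavity. For mean square estimation we deduce that: (i) every person-by-person optimal design in which silence can last the whole horizon is globally optimal, and (ii) there is exactly one optimal zero-delay quantizer with interval cells. The second result extends the theorem of Trushkin and Kieffer from random variables to random processes. Finally we bound the price of designing without look-ahead. Under any sampling budget, cutting equal probabilities from the two tails at most doubles the least possible root mean square error, at every instant, and the factor two is sharp.

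## I. Introduction

Consider a sensor that watches a scalar linear process and reports to a distant estimator. At each tick the sensor either sends the exact state or stays silent. Silence tells the estimator that the state lies in an agreed *silence set*. In a close relative of this scheme, the sensor sends one of finitely many symbols at every tick.

In both schemes, today's sets shape every later conditional density. The best sets depend on the estimator, and the best estimator depends on the sets. A design that neither agent can improve alone could therefore be far from optimal.

### A. Previous results

For symmetric unimodal noise, rearrangement inequalities show that symmetric intervals around the linear predictor are optimal [2]–[5]. Recent extensions to fading channels still work with symmetric unimodal densities [6]. Molin and Hirche [7] optimize the two agents alternately. They prove convergence to the optimum under the same symmetry, which identifies the optimal estimator in advance.

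Rabi, Wu, Singh and Johansson [1] drop symmetry, but treat a single log-concave random variable. They show that the optimal silence interval is essentially unique, and that repeated centering finds it. For a process, they propose the *ultra-myopic* strategy of using this interval at each tick. They leave open the coupled design over time, and give no bound on the loss from myopia.

A log-concave random variable has a unique locally optimal quantizer [8], [9]. Dumitrescu and Wu [10] extend this to multiple description quantizers with interval cells, again for one random variable. For Markov sources, Linder and Yüksel [11] prove the existence of optimal zero-delay codes with convex cells. Khina et al. [12] use log-concavity to compute the best greedy code.

### B. Probabilities as design variables

We describe an interval by the probability masses that it cuts off on its two sides. We describe a density by its height as a function of the mass to the left. Our main observation is that this height is *jointly concave* in that mass and in all the masses cut off at earlier ticks.

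### C. Our results

Section II prepares an order on densities. Section III proves the main result, that the distortion at every tick is convex in the exit probabilities, and also proves a converse. Section IV shows that non-degenerate equilibria are globally optimal among all causal designs. Section V proves the uniqueness of the optimal zero-delay interval quantizer. Section VI bounds the losses of two myopic rules, including that of [1].

## II. Sharpening reduces distortion

Let $X_0=0$ and $X_t=a_tX_{t-1}+W_t$, with $a_t\neq0$. The $W_t$ are independent, with log-concave densities $p_t$. The distortion function $\delta_t$ is non-negative, non-increasing on $(-\infty,0]$, and non-decreasing on $[0,\infty)$. By *squared error* we mean $\delta_t(x)=\gamma_tx^2$, with $\gamma_t>0$.

Dividing $X_t$ by $a_1\cdots a_t$ preserves all these assumptions. Hence we take $a_t=1$.

**Problem 1.** Fix a horizon $N$, and real rewards $r_1,\dots,r_N$ for silence. Choose a possibly randomized stopping time $\tau\in\{1,\dots,N+1\}$, and estimates $c=(c_1,\dots,c_N)$, to minimize
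$$
J(\tau,c)=\mathbb E\sum_{t<\tau}\bigl(\delta_t(X_t-c_t)-r_t\bigr).
$$

Here $\tau$ is the time of the next sample. One may also prescribe a *budget*, meaning the values $m_t=\mathbb P[\tau>t]$.

The usual problem, with many samples and a price for each, is a backward recursion of Problem 1, because a sample reveals the state. Let $C_t$ be the price plus the optimal cost after time $t$, and let $C_{N+1}=0$. With $r_t=C_t-C_{t+1}$, the total cost is $C_1+J$.

Let $f_t$ and $g_t$ be the unnormalized densities of $X_t$ on the events $\{\tau>t\}$ and $\{\tau\ge t\}$. Then
$$
g_1=p_1,\qquad 0\le f_t\le g_t,\qquad g_{t+1}=f_t*p_{t+1}. \tag{1}
$$
Every solution of (1) is realized by staying silent with probability $f_t(X_t)/g_t(X_t)$. From now on densities need not have unit mass, and capital letters denote their distribution functions.

An *interval rule* samples at the first exit from a given sequence of intervals. Let $\alpha_t$ be the probability of an exit below by time $t$, and $1-\beta_t$ that of an exit above. The vector $z=(\alpha_t,\beta_t)_{t\le N}$ lies in the simplex
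$$
\mathscr Z=\{0\le\alpha_1\le\dots\le\alpha_N\le\beta_N\le\dots\le\beta_1\le1\}.
$$
Put $\alpha_0=0$ and $\beta_0=1$. Conversely, each $z\in\mathscr Z$ defines an interval rule: cut the masses $\alpha_t-\alpha_{t-1}$ and $\beta_{t-1}-\beta_t$ from the two tails of $g_t$. Its budget is $m_t=\beta_t-\alpha_t$. Its densities $f_t^z,g_t^z$ are log-concave or zero, since convolution preserves log-concavity [13]. Define
$$
D_t(z)=\inf_{c\in\mathbb R}\int\delta_t(x-c)f_t^z(x)\,dx .
$$

### A. An order on densities

Let $g$ be log-concave with mass $m$. We use the version of $g$ that is positive on an open interval and zero elsewhere. Its *profile* is
$$
I_g=g\circ G^{-1}\ \text{ on }(0,m),\qquad I_g(0)=I_g(m)=0 .
$$
Thus $g=I_g\circ G$. The profile is concave, because its slope at $G(x)$ is $(\log g)'(x)$. Conversely, a concave profile implies log-concavity [14].

**Definition 1.** A log-concave density $g$ is *sharper* than a density $f$ of the same mass, written $f\prec g$, if $f\le I_g\circ F$ almost everywhere.

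This is the classical dispersive order [15].

**Lemma 1.** *Let $f$ and $g$ have the same mass $m>0$, with $g$ log-concave, and let $f\le L\,I_g\circ F$ almost everywhere. Then there is a non-decreasing $L$-Lipschitz map $\psi$ that carries $f$ to $g$ and satisfies $F=G\circ\psi$. For every distortion function $\delta$ and every $c$,*
$$
\int\delta\Bigl(\frac{y-\psi(c)}{L}\Bigr)g(y)\,dy\le\int\delta(x-c)f(x)\,dx .
$$

*Proof.* On the interval $\{0<F<m\}$ put $\psi=G^{-1}\circ F$. It is locally absolutely continuous, with $\psi'=f/(I_g\circ F)\in[0,L]$. Extend it continuously, and by constants outside that interval. This quantile map carries $f$ to $g$. The inequality holds because $(\psi(x)-\psi(c))/L$ lies between $0$ and $x-c$. ∎

### B. Noise and sampling preserve the order

The next lemma is due to Lewis and Thompson [15]; see also [16]. We include a proof by the standard sign change argument.

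**Lemma 2.** *If $f\prec g$ and $p$ is a log-concave probability density, then $f*p\prec g*p$. The defining inequality then holds at every point.*

*Proof.* Write a tilde for convolution with $p$. Both $\tilde f$ and $\tilde g$ are continuous. Fix $x$ with $0<\tilde F(x)<m$, since otherwise $\tilde f(x)=0$. Choose $s$ with $\tilde G(x+s)=\tilde F(x)$, and put
$$
\Delta(y)=G(y+s)-F(y)=G(y+s)-G(\psi(y)).
$$
Then $\tilde\Delta(x)=0$. We must show that $\tilde\Delta'(x)=\tilde g(x+s)-\tilde f(x)$ is non-negative.

The function $y+s-\psi(y)$ is non-decreasing. So for some $y_0\in[-\infty,\infty]$, we have $\Delta\le0$ to the left of $y_0$ and $\Delta\ge0$ to its right.

Suppose $y_0$ is outside the open interval $\{y:p(x-y)>0\}$. Then $\Delta$ has one sign on that interval, and so vanishes there. Hence $\tilde\Delta'(x)=0$.

Otherwise let $e>0$ and $\kappa=p(x+e-y_0)/p(x-y_0)$. By log-concavity, $p(x+e-y)-\kappa p(x-y)$ is non-positive for $y<y_0$ and non-negative for $y>y_0$. Integrating against $\Delta$ gives $\tilde\Delta(x+e)\ge\kappa\tilde\Delta(x)=0$. Let $e\downarrow0$. ∎

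**Lemma 3.** *If $f\prec g$ and $0\le h\le f$, then the restriction of $g$ to some interval is sharper than $h$.*

*Proof.* Let $m$ and $m'>0$ be the masses of $f$ and $h$. Choose $u^*\in[0,m]$ such that, within $(0,m)$, the profile $I_g$ is non-decreasing up to $u^*$ and non-increasing after it. Choose $x^*\in[-\infty,\infty]$ with $F(x^*)=u^*$, and put $s=F(x^*)-H(x^*)\in[0,m-m']$.

Both $H$ and $F-H$ are non-decreasing. Hence $s+H(x)$ lies between $F(x)$ and $u^*$, for every $x$. Almost everywhere on $\{h>0\}$ we get
$$
h\le f\le I_g(F)\le I_g(s+H).
$$
Now restrict $g$ to the interval $\{s<G<s+m'\}$. ∎

We propagate the order along (1), as [2] and [3] do with majorization. Starting from $p_1\prec p_1$, apply Lemmas 3 and 2 alternately. For every stopping time, this gives a point $z\in\mathscr Z$ with the same budget, such that
$$
f_t\prec f_t^z\quad\text{for all }t. \tag{2}
$$

## III. The distortion is convex in the exit probabilities

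### A. Log-concavity is sufficient

The *error law* of $z$ at time $t$ is the density $f_t^z$, normalized and shifted to have mean zero.

**Theorem 1.** *Each function $D_t$ is convex on $\mathscr Z$. Problem 1 has the same value as the convex program*
$$
\inf_{z\in\mathscr Z}\mathcal J(z),\qquad \mathcal J(z)=\sum_{t=1}^N\bigl(D_t(z)-r_t(\beta_t-\alpha_t)\bigr), \tag{3}
$$
*and a budget only adds linear constraints.*

*For squared error, suppose that $D_t$ is affine between two points that both have $m_t>0$. Then they have the same error law at time $t$.*

*Proof.* Let $z=\lambda_0z^0+\lambda_1z^1$, with $\lambda_i>0$ and $\lambda_0+\lambda_1=1$. Call a triple of log-concave or zero densities $(h;h^0,h^1)$ *concave* if their masses obey $m=\lambda_0m^0+\lambda_1m^1$, and
$$
I_h(\lambda_0u_0+\lambda_1u_1)\ge\lambda_0I_{h^0}(u_0)+\lambda_1I_{h^1}(u_1)\quad\text{for all }u_i\in[0,m^i]. \tag{4}
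$$
If the argument on the left is $0$ or $m$, then both sides vanish. So only interior arguments need checking.

For any shifts $x_0,x_1$, put $u_i=H^i(x+x_i)$ in (4). We find that
$$
\varphi:=\lambda_0h^0(\cdot+x_0)+\lambda_1h^1(\cdot+x_1)\ \prec\ h . \tag{5}
$$
Thus $h$ is sharper than every mixture of translates of $h^0$ and $h^1$ with these weights.

We show by induction that the triples of densities belonging to $z,z^0,z^1$ are concave. For $g_1$, this is the concavity of $I_{p_1}$.

**Step 1: Cutting.** Suppose $(g_t;g_t^0,g_t^1)$ is concave. The masses cut on the left satisfy $s=\lambda_0s^0+\lambda_1s^1$. We have $I_{f_t}(u)=I_{g_t}(s+u)$ for interior $u$, and $I_{f_t^i}(u_i)\le I_{g_t^i}(s^i+u_i)$ always. So (4) passes to $(f_t;f_t^0,f_t^1)$.

**Step 2: Adding noise.** Suppose $(f_t;f_t^0,f_t^1)$ is concave. Apply Lemma 2 to (5), and evaluate at the point $0$. This gives, for all $x_0,x_1$,
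$$
\sum_i\lambda_i\,g_{t+1}^i(x_i)\le I_{g_{t+1}}\Bigl(\sum_i\lambda_i\,G_{t+1}^i(x_i)\Bigr).
$$
This is (4) at all values $u_i$ that $G^i_{t+1}$ attains. Any other $u_i$ is an end point, where the profile is zero. Approach it from the inside, and use the continuity of $I_{g_{t+1}}$ at interior points. The induction is complete.

**Step 3: Distortion.** Apply Lemma 1 to (5), with $h=f_t$, $L=1$ and $c=0$:
$$
D_t(z)\le\int\delta_t(x)\varphi(x)\,dx=\sum_i\lambda_i\int\delta_t(x-x_i)f_t^i(x)\,dx .
$$
The shifts are arbitrary, so $D_t(z)\le\lambda_0D_t(z^0)+\lambda_1D_t(z^1)$. The reduction of Problem 1 to (3) follows from (2) and Lemma 1.

**Step 4: Equality.** Drop the index $t$, and translate each $f^i$ to have mean zero. It is then positive on an open interval $\Omega_i$ containing $0$. Let $\varphi=\lambda_0f^0+\lambda_1f^1$.

Equality in Step 3 forces $|\psi(x)-\psi(0)|=|x|$ on $\Omega_0\cup\Omega_1$. So $\psi'=1$, that is $\varphi=I_f\circ\Phi$, at almost every $x$ in this interval. At such a point, (4) is an equality at $u_i=F^i(x)$.

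Let $\omega$ be the slope of a supporting line of $I_f$ at the interior point $\Phi(x)$. Varying one $u_i$ in (4) gives
$$
I_{f^i}(v)\le I_{f^i}(u_i)+\omega\,(v-u_i)\quad\text{for all }v\in[0,m^i]. \tag{6}
$$
If $u_i=0$, then (6) says that $f^i\le\omega F^i$ everywhere. Since $F^i(x)=0$, Gronwall's inequality gives $F^i\equiv0$, a contradiction. The case $u_i=m^i$ is its mirror image. Hence $\Omega_0=\Omega_1$.

By (6), $(\log f^0)'(x)=\omega=(\log f^1)'(x)$ at almost every $x$ in this interval. So $f^0$ and $f^1$ are proportional. ∎

In particular, for squared error, any two minimizers of (3) have the same error law at each time when both can be silent.

### B. Log-concavity is necessary

**Theorem 2.** *Let $p_1$ be any probability density that is continuous and positive on an open interval, and zero elsewhere. If $D_1$ is convex for squared error, then $p_1$ is log-concave.*

*Proof.* Let $I$ be the profile of $p_1$, defined as before. For $0<u<1$ and $m>0$, continuity gives
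$$
\lim_{\varepsilon\downarrow0}\frac{12\,D_1(u,u+\varepsilon m)}{\gamma_1\varepsilon^3}=\frac{m^3}{I(u)^2}.
$$
So the right side is convex in $(u,m)$. At a point $(u_i,m_i)$ with $m_i=I(u_i)$, its value is $m_i$. At a convex combination $(\bar u,\bar m)$ of two such points, we get $\bar m^3/I(\bar u)^2\le\bar m$. This says that $I(\bar u)\ge\bar m$. Hence $I$ is concave. ∎

## IV. Every non-degenerate equilibrium is optimal

In this section and the next, the distortion is squared error. A pair $(\tau,c)$ is an *equilibrium*, or person-by-person optimal, if $\tau$ minimizes $J(\cdot,c)$ and $c$ minimizes $J(\tau,\cdot)$. It is *non-degenerate* if $m_N>0$. Then each $c_t$ is the mean of $f_t/m_t$.

### A. Equilibria use intervals

We use the continuous FKG inequality [17]. Suppose a probability density $\rho$ on $\mathbb R^k$ satisfies $\rho(x\vee y)\rho(x\wedge y)\ge\rho(x)\rho(y)$. Then any two coordinatewise non-decreasing, square integrable functions have non-negative covariance.

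**Lemma 4.** *In a non-degenerate equilibrium, $\tau$ is an interval rule.*

*Proof.* Set $U_{N+1}=0$, and define backwards
$$
Q_t(x)=r_t-\gamma_t(x-c_t)^2+\int U_{t+1}(y)\,p_{t+1}(y-x)\,dy,\qquad U_t=\max(Q_t,0).
$$
Each $U_t$ is Lipschitz, with compact support. By (1), every stopping time satisfies
$$
J(\tau,c)=-\int U_1p_1+\sum_t\int(U_tg_t-Q_tf_t).
$$
The terms of the sum are non-negative, and can all be made zero. So they vanish at the equilibrium.

Put $\theta_t=f_t/g_t$ where $g_t>0$, and $\theta_t=\mathbf 1\{Q_t>0\}$ elsewhere. Almost everywhere, $\theta_t=1$ on $\{Q_t>0\}$, $\theta_t=0$ on $\{Q_t<0\}$, and $Q_t'=0$ on $\{Q_t=0\}$. Hence $U_t'=\theta_tQ_t'$ almost everywhere.

Differentiating the recursion and substituting repeatedly, we get
$$
\int_{-\infty}^{\xi}U_t'\,g_t=-2\sum_{s=t}^N\gamma_s\int\mathbf 1\{x_t\le\xi\}\,(x_s-c_s)\,\rho_{t,s}\;dx_t\cdots dx_s, \tag{7}
$$
where
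$$
\rho_{t,s}=f_t(x_t)\prod_{j=t+1}^{s}p_j(x_j-x_{j-1})\,\theta_j(x_j).
$$
By log-concavity, each factor $p_j(x_j-x_{j-1})$ satisfies the FKG condition. Functions of one variable satisfy it with equality. So $\rho_{t,s}$ satisfies it too.

The $x_s$-marginal of $\rho_{t,s}$ is $f_s$, whose normalized mean is $c_s$. Hence every integral on the right of (7) is non-positive, and vanishes for $\xi=\infty$. The integral with $s=t$ is strictly negative for $\xi$ in the interval $S_t=\{0<F_t<m_t\}$. Therefore
$$
\int_{-\infty}^{\xi}U_t'\,g_t=-\int_{\xi}^{\infty}U_t'\,g_t>0\quad\text{for }\xi\in S_t. \tag{8}
$$

Assume inductively that $g_t$ is log-concave, and suppose that $U_t(\xi)=0$ for some $\xi\in S_t$. Integration by parts turns the two expressions in (8) into
$$
-\int_{(-\infty,\xi)}U_t\,dg_t\qquad\text{and}\qquad\int_{(\xi,\infty)}U_t\,dg_t .
$$
But $g_t$ is non-decreasing to the left of $\xi$, or non-increasing to its right. So one of these is non-positive, which contradicts (8).

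Thus $U_t>0$ on $S_t$, and $f_t=g_t\mathbf 1_{S_t}$. Then $g_{t+1}$ is log-concave, and the induction continues. ∎

### B. Equilibria solve the convex program

**Lemma 5.** *Each $D_t$ is continuous on $\mathscr Z$. If $f_t^z$ has positive mass and normalized mean $c_t$, then as $z'\to z$,*
$$
\gamma_t\int(x-c_t)^2f_t^{z'}(x)\,dx=D_t(z')+o(|z'-z|).
$$

*Proof.* Suppose two densities are within $\varepsilon$ in $L^1$. Then their left parts, of masses $s$ and $s'$, are within $2\varepsilon+|s-s'|$. An interval restriction is a difference of two left parts, and convolution contracts $L^1$. By induction, $d=f_t^{z'}-f_t^z$ satisfies $\|d\|_1=O(|z'-z|)$.

Moreover $|d|$ is bounded by the density of $X_t$, which has a finite variance. Hence $\int(1+x^2)|d|\to0$. This proves continuity. Finally, the difference to be estimated equals
$$
\frac{\gamma_t}{m_t'}\Bigl(\int(x-c_t)\,d\Bigr)^2\le\frac{\gamma_t}{m_t'}\,\|d\|_1\int(x-c_t)^2|d|=o(|z'-z|).\qquad∎
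$$

**Theorem 3.** *Every non-degenerate equilibrium minimizes $J$ over all stopping times and all estimates.*

*Proof.* By Lemma 4, $\tau$ is the interval rule of some $z$. Take any $z'\in\mathscr Z$. Let $\tau_\varepsilon$ be the interval rule of $z_\varepsilon=(1-\varepsilon)z+\varepsilon z'$. Use in turn the optimality of $\tau$ for $c$, Lemma 5, and Theorem 1:
$$
\mathcal J(z)\le J(\tau_\varepsilon,c)=\mathcal J(z_\varepsilon)+o(\varepsilon)\le(1-\varepsilon)\mathcal J(z)+\varepsilon\mathcal J(z')+o(\varepsilon).
$$
Hence $\mathcal J(z)\le\mathcal J(z')$. So $z$ solves (3), and the pair solves Problem 1. ∎

Non-degeneracy is automatic if all $r_t>0$ and all $p_t$ are positive everywhere, because then $Q_t>0$ near $c_t$. It cannot be dropped in general. With bounded noise, very distant estimates and immediate sampling form an equilibrium.

**Corollary 1.** *Consider the alternating iteration of [7]: $\tau^j$ is optimal for $c^j$, and $c^{j+1}$ is optimal for $\tau^j$. From any start, its cost converges to the global minimum, unless $\mathbb P[\tau^j>N]\to0$.*

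*Proof.* The costs are non-increasing and bounded below. So the gains $\sum_t\gamma_tm_t^j|c_t^{j+1}-c_t^j|^2$ tend to zero. Take a subsequence on which $m_N^j$ stays away from zero. Along it the conditional means $c^{j+1}$ are bounded.

Along a further subsequence, $c^j$ and $c^{j+1}$ have a common limit $c$, and each $f_t^j$ converges weak-$*$ in $L^\infty$. The limits satisfy (1), and so belong to a stopping time $\tau$. Moments up to order two converge, by domination by the density of $X_t$. Both optimality conditions therefore pass to the limit. So $(\tau,c)$ is a non-degenerate equilibrium with the limiting cost, and Theorem 3 applies. ∎

## V. Uniqueness of the optimal zero-delay quantizer

Now let the sensor send one of $M_t\ge2$ symbols at each time $t\le N$. In an *interval code*, each past message history determines a partition of the line into $M_t$ intervals, numbered from the left. The sensor sends the number of the interval containing $X_t$. The estimate $\widehat X_t$ is a function of the messages so far, and the cost is $\sum_t\gamma_t\mathbb E(X_t-\widehat X_t)^2$. We identify codes that agree almost surely.

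Let $P$ be the probability vector of the complete message strings. Lay out these probabilities along $[0,1]$, in lexicographic order. Every history then occupies a sub-interval, nested within that of its parent.

The end points along any one string form a point $z\in\mathscr Z$, which depends linearly on $P$. The density of $X_t$, on the event that the first $t$ symbols of this string are sent, is $f_t^z$. So $P$ determines the encoder, and every probability vector occurs.

**Theorem 4.** *With the conditional mean as estimator, the cost of an interval code is a convex function of $P$. It has exactly one minimizer. This is the only code that satisfies all of the following:*

1. *every message history has positive probability,*
2. *the estimates are conditional means,*
3. *with these estimates held fixed, $P$ is a local minimizer of the cost.*

*Proof.* The cost is a sum of terms $D_t$, one for each history. It is convex by Theorem 1, and continuous by Lemma 5. So a minimizer exists. A code satisfying the three conditions is a minimizer, by the same inequalities as in Theorem 3.

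Conversely, a minimizer clearly satisfies the last two conditions. Suppose it violates the first, and take a shortest history of probability zero. Split one of its sibling cells into two intervals of positive probability, using the spare symbol. Let both parts keep the later thresholds and estimates of the original cell. The cost is unchanged. The two parts have different means, so updating their estimates strictly lowers the cost. This is a contradiction.

Now take two minimizers. The cost is constant between them, so each convex term is affine there. By Theorem 1, they have the same error law after every history.

Assume inductively that the codes agree before time $t$. Fix a history of length $t-1$, and let $g$ be the common density of $X_t$ on it. Consider the two partitions of the open interval $\{g>0\}$. Equality of error laws means that their $i$-th cells are $S_i$ and $S_i+s_i$, with
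$$
g(x+s_i)=\kappa_i\,g(x)\quad\text{on }S_i .
$$
Adjacent cells share an end point in both partitions, so $s_i=s_{i+1}$. The density is continuous and positive at those end points, so $\kappa_i=\kappa_{i+1}$.

Thus $g(\cdot+s)=\kappa g$ on the whole line. Integration gives $\kappa=1$. A non-zero integrable function cannot be periodic, so $s=0$. The two codes agree at time $t$ as well. ∎

## VI. Myopic intervals are nearly optimal

We return to silence sets with a prescribed budget. Both rules below choose the interval at time $t$ from $g_t$ and $m_t$ alone.

### A. Equal tails lose at most a factor of two

The *equal tails rule* $\tau^{\rm eq}$ cuts the mass $(m_{t-1}-m_t)/2$ from each tail of $g_t$.

**Theorem 5.** *Let $\tau$ be any stopping time with the same budget as $\tau^{\rm eq}$. For every $t$, every distortion function $\delta$ and every $c$, there is a $c'$ with*
$$
\mathbb E\Bigl[\delta\Bigl(\frac{X_t-c'}{2}\Bigr);\ \tau^{\rm eq}>t\Bigr]\le\mathbb E\bigl[\delta(X_t-c);\ \tau>t\bigr].
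$$
*In particular, at every instant, the root mean square and mean absolute errors are at most twice the least possible. The factor two cannot be lowered.*

*Proof.* Let $z=(\alpha_t,\beta_t)$ be as in (2). The point $\bar z=(1-\beta_t,1-\alpha_t)$ also lies in $\mathscr Z$, and has the same budget. The midpoint of $z$ and $\bar z$ is the equal tails rule.

Use (4) with $u_0=u_1$, and discard the term of $\bar z$. This gives $I_{f_t^z}\le2I_{f_t^{\rm eq}}$. Hence $f_t\le2I_{f_t^{\rm eq}}\circ F_t$, and Lemma 1 applies with $L=2$.

For sharpness, take $t=1$ and the unit exponential density, whose profile is $1-u$. Let $m_1\to0$. The equal tails interval sits where the density is $1/2$, while the leftmost interval sits where it is $1$. The ratio of their errors tends to two. ∎

If all $p_t$ and $\delta_t$ are even, then $D_t(\bar z)=D_t(z)$. Convexity then makes equal tails exactly optimal, in agreement with [3].

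### B. A bound for ultra-myopic centering

The rule of [1] keeps an interval of mass $m_t$ with the least conditional variance.

**Theorem 6.** *Let $E_t$ be the squared error distortion of this rule at time $t$. Let $E_t^*$ be that of any design with the same budget. Whenever $m_t>0$,*
$$
E_t\le12\Bigl(1+2\log\frac1{m_{t-1}}\Bigr)E_t^* .
$$
*Suppose further that the original system has a constant coefficient $0<|a|\le1$, a constant noise variance $\sigma^2$, and unweighted squared error. Then for every horizon and budget,*
$$
\sum_tE_t\le100\sum_tE_t^* .
$$

*Proof.* We ignore times with $m_t=0$. For $0\le s<t$, put
$$
v_{s,t}=\gamma_t\operatorname{Var}W_{s+1},\qquad R_{s,t}=\sum_{j=s}^{t-1}v_{j,t},\qquad e_{s,t}=\frac{m_t^3\,v_{s,t}}{m_s^2},\qquad L_t=\max_{s<t}\frac{m_t^3\,R_{s,t}}{m_s^2}.
$$

**Step 1: Upper bound for the myopic rule.** Let $\eta=m_t/m_{t-1}$, and let $\mu$ be a mode of $g_t$. The density $g_t(\mu+(x-\mu)/\eta)$ lies below $g_t$. It has mass $m_t$, and its normalized variance is $\eta^2$ times that of $g_t$. By Lemmas 3 and 1, some interval does at least as well.

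So the conditional variances obey $V_t\le\eta^2(V_{t-1}+\operatorname{Var}W_t)$. Iterating gives $E_t\le\sum_{s<t}e_{s,t}$.

**Step 2: Lower bound for every rule.** A log-concave probability density with variance $v$ is bounded by $v^{-1/2}$ [18]. Apply this to $W_{s+1}+\dots+W_t$. By (1), $f_t\le m_s\sqrt{\gamma_t/R_{s,t}}$.

A density of mass $m$ and height at most $h$ has second moment at least $m^3/(12h^2)$ about any point. Hence $L_t\le12E_t^*$.

**Step 3: Comparison at one instant.** Put $x_s=m_t/m_s$ and $x_{-1}=0$. These numbers are non-decreasing and at most one. For $k\ge0$, summation by parts gives
$$
\sum_{s<t}e_{s,t}\,x_s^k=m_t\sum_{s<t}R_{s,t}\bigl(x_s^{k+2}-x_{s-1}^{k+2}\bigr)\le L_t\sum_{s<t}\frac{x_s^{k+2}-x_{s-1}^{k+2}}{x_s^2}.
$$
Each term of the last sum is at most $\int_{x_{s-1}}^{x_s}(k+2)x^{k-1}dx$. For $k=0$, the first term is $1$ and the others total at most $2\log(1/m_{t-1})$. This proves the first claim. For $k>0$ we get
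$$
\sum_{s<t}e_{s,t}\,(m_t/m_s)^k\le(1+2/k)\,L_t . \tag{9}
$$

**Step 4: Comparison of totals.** Now $v_{s,t}=\sigma^2a^{2(t-s-1)}$, which is non-increasing in $t-s$. For $t-s\ge2$, let $u=\lfloor(s+t)/2\rfloor$. Then
$$
e_{s,t}\le e_{s,u}\,(m_t/m_u)^3\qquad\text{and}\qquad e_{s,t}\le e_{u,t}\,(m_u/m_s)^2 .
$$
Use the first bound if $m_t/m_u\le m_u/m_s$, and the second otherwise. In either case,
$$
e_{s,t}\le e_{s,u}\,(m_u/m_s)^3+e_{u,t}\,(m_t/m_u)^2 .
$$
Each pair $(s,u)$, and each pair $(u,t)$, arises at most twice. Also $e_{t-1,t}\le L_t$. By (9),
$$
\sum_tE_t\le\Bigl(1+2\cdot\tfrac53+2\cdot2\Bigr)\sum_tL_t\le100\sum_tE_t^* .\qquad∎
$$

## VII. Concluding remarks

### A. Computing the optimal design

Program (3) has $2N$ variables. One evaluation of its cost takes a single forward pass of the scalar filter (1). The program selects the distribution of the sampling time together with the silence intervals, which are the two design tasks raised in the conclusion of [1]. When future budgets or noise laws are unknown, equal tails need no optimization and keep the guarantee of Theorem 5.

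### B. Limits of the results

The proofs use the order of the real line, perfect measurements, and a lossless link. Theorems 1, 3, 5 and 6 compare with all causal sampling rules. Theorem 4 compares only with codes whose cells are intervals, as in [11], and we do not claim that other cells never help. The constants in Theorem 6 are not optimized, and we have not determined whether its logarithm is needed.
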